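# How Effective Is Pessimism? The Optimal Competitive Ratio of Zero-Shot Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot transfer reinforcement learning selects a policy for an unseen target, using source domains that lie within total variation distance $\Gamma$ of it. Pessimistic methods certify a lower bound on the target value. Such a certificate does not say how their suboptimality compares with the smallest one that the same information permits, the minimax regret. We determine this ratio. Let $H$ be the effective horizon. On every single-source instance, the worst-case suboptimality of the pessimistic policy is at most
$$O\big(1+\min\{\Gamma H,\;1/\Gamma\}\big)$$
times that of the best stationary policy. The same holds for any number of sources if the distance bound holds with a constant relative margin. The factor is tight for every horizon and radius. Moreover, unless P = NP, no polynomial-time algorithm improves it by more than an absolute constant. When $\Gamma=O(1/H)$, pessimism is within a constant factor even of policies that learn during deployment. In contrast, domain randomization and the existing averaged and max-aggregated proxies have no finite ratio.

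## 1 Introduction

Reinforcement learning (RL) policies are often trained in one environment and deployed in another. In **zero-shot transfer**, the learner has several source domains and a bound on their distance from the target, but no target data. Many targets are consistent with this information, and one policy must serve them all.

Zhang, Jia, Atia, He and Wang (2025) proposed to resolve this ambiguity by the **pessimism principle**: construct a lower bound on the target value by robust RL, and optimize it. They bound the suboptimality of the transferred policy by the looseness of the lower bound. This leaves open how effective pessimism is. The lower bound can be very loose even when one policy is optimal for every plausible target, and an additive guarantee does not exclude that another method does far better.

The natural benchmark is the **minimax regret** of the given instance, the smallest worst-case suboptimality that a policy can achieve. It is NP-hard to optimize in robust MDPs, and it is usually presented as a remedy for the conservatism of pessimistic policies. We show that, under total variation, pessimism already approximates this benchmark as well as any efficient algorithm can, up to a constant. We make three contributions.

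**Competitive ratio of pessimism.** On every instance with a constant margin, the worst-case suboptimality of the pessimistic policy is $O(1+\min\{\Gamma H,1/\Gamma\})$ times the minimax regret. There is no additive term, and no dependence on the numbers of states, actions or sources. The factor is not monotone in $\Gamma$. It is constant for $\Gamma\lesssim 1/H$, rises to $\sqrt H$ at $\Gamma=1/\sqrt H$, and falls back to a constant.

**Optimality among efficient methods.** For every discount factor and radius, the factor is attained up to a constant. Improving it by more than a constant is NP-hard, already with one source.

**Separation from existing methods.** Domain randomization has an unbounded ratio. So do both proxies of Zhang et al., for which adding valid sources can make the policy strictly worse on every plausible target.

## 2 Preliminaries and Problem Formulation

**Markov Decision Process.** An MDP has a finite state space $\mathcal S$ with $|\mathcal S|\ge2$, a finite action space $\mathcal A$, a kernel $P$ with rows $P_{sa}\in\Delta(\mathcal S)$, a reward $r$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The value of a policy $\nu$ is $V_P^\nu$, and the optimal value functions are $V_P^*$ and $Q_P^*$. Distributions are row vectors, $\delta_s$ is the point mass at $s$, and $\mathrm{sp}(f)=\max f-\min f$.

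Our ratios are invariant under positive affine changes of $r$, so we do not normalize it. We also let the available actions depend on the state. One can equalize the action sets by adding heavily penalized actions.

**Robust Markov Decision Process.** Let $\mathcal P=\bigotimes_{s,a}\mathcal P_{sa}$ have compact convex factors, and let $\sigma_{sa}(V)=\min_{q\in\mathcal P_{sa}}qV$. The robust Bellman operator
$$\mathbf TQ(s,a)=r(s,a)+\gamma\,\sigma_{sa}\big(\max_{b}Q(\cdot,b)\big)$$
is a $\gamma$-contraction. A policy that is greedy for its fixed point maximizes $\min_{P\in\mathcal P}V_P^\pi$ (Iyengar, 2005; Nilim and El Ghaoui, 2005).

### 2.1 Problem Formulation

There are $K$ source kernels $P_1,\dots,P_K$ and a known radius $\Gamma\in(0,1]$. The target has the same rewards, and its kernel is a fixed unknown element of the **plausible set** $\mathcal P$, where
$$\mathcal P_{sa}=\{q\in\Delta(\mathcal S):\ \mathrm{TV}(q,(P_k)_{sa})\le\Gamma\text{ for all }k\}.$$

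The instance has **margin** $\varepsilon\in(0,1]$ if some kernel $P^\circ$ satisfies $\mathrm{TV}(P^\circ_{sa},(P_k)_{sa})\le(1-\varepsilon)\Gamma$ for all $s,a,k$. A single source always has margin $1$. If $\Gamma$ is twice a valid distance bound, the margin is at least $1/2$.

For an initial distribution $\rho$, define
$$R_\rho(\nu)=\max_{P\in\mathcal P}\rho\,(V_P^*-V_P^\nu),\qquad R_\infty(\nu)=\max_sR_{\delta_s}(\nu).$$
The minimax regret $R^*_\rho$ is the minimum of $R_\rho(\nu)$ over stationary, possibly randomized, policies. A method has **competitive ratio** $c$ if its output satisfies $R_\rho\le cR^*_\rho$ on every instance. Throughout,
$$\Phi=1+\min\{\Gamma H,\,1/\Gamma\}.$$

## 3 Related Work

**Pessimistic Transfer:** Zhang et al. (2025) aggregate the robust Bellman operators of the sources by an average or a maximum. They also list the intersection $\mathcal P$ as a possible proxy. Awad et al. (2026) reduce conservatism using side information and target samples. Both works give additive bounds. Intersections of ambiguity sets also appear in distributionally robust optimization (Rychener et al., 2024; Şen et al., 2026).

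**Minimax Regret in MDPs:** Xu and Mannor (2009) proved NP-hardness for uncertain rewards. Petrik et al. (2016) proved it for regret against a baseline under $\ell_1$ transition uncertainty. Engelen et al. (2026) showed that minimax regret is NP-hard and coNP-hard for rectangular sets. Ahmed et al. (2017) and Rigter et al. (2021) developed methods based on sampled models and regret recursions; Rigter (2023) revises the latter's exactness claim. We know of no published bound on the competitive ratio of robust policies.

**Midpoint Algorithms:** For combinatorial problems with interval costs, optimizing the midpoint costs approximates minimax regret within a factor of two (Kasperski and Zieliński, 2006). This is the closest antecedent of our argument, and Lemma B.1 adapts its idea of perturbing against the competing solution. That result needs an objective that is linear in the uncertain data, which fails for transitions.

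We also use the known equivalence between restarting and reducing the discount factor (see, e.g., Rathnam et al., 2023), and the performance difference identity of Kakade and Langford (2002).

## 4 Competitive Ratio of Pessimistic Transfer

### 4.1 Barriers in Prior Transfer Methods

A finite competitive ratio is a demanding requirement. Whenever some policy is optimal for all plausible targets, the method must find such a policy.

Let $\mathbf T_k$ be the robust operator for the ball of radius $\Gamma$ around $P_k$. The averaged operator (AO) and minimal pessimism (MP) policies of Zhang et al. are greedy for the fixed points of $\frac1K\sum_k\mathbf T_k$ and $\max_k\mathbf T_k$, respectively. Domain randomization (DR) maximizes the average source value.

**Proposition 4.1** (Failure of prior methods).

1. For every $\gamma$ and $\Gamma$, DR has no finite competitive ratio, even for $K=1$.
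2. For every $\gamma$ and every sufficiently small $\Gamma$, there is an instance with margin $1/8$ on which the following holds. Given only the first source, AO and MP return a policy that is optimal for every $P\in\mathcal P$. Given all sources, they return a policy that is strictly suboptimal for every $P\in\mathcal P$.

The proof is in Appendix A. The MP proxy does increase when sources are added. Part 2 shows that this monotonicity does not pass to the target value.

### 4.2 Effectiveness of Pessimism

We apply pessimism to the plausible set itself, and we allow an inexact solution.

**Definition 4.2.** A deterministic policy is *pessimistic* if it is greedy for a table $Q$ with
$$\|Q-\mathbf TQ\|_\infty\le\tfrac14\gamma\varepsilon\Gamma\,\mathrm{sp}\big(\max_aQ(\cdot,a)\big).$$

The usual robust optimal policy, for which $Q=\mathbf TQ$, always qualifies. It depends on neither $\varepsilon$ nor $\rho$. For fixed $\gamma$, robust value iteration finds a pessimistic policy in time polynomial in the input length and $\log(1/\varepsilon)$, with one linear program per backup.

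**Theorem 4.3** (Competitive ratio of pessimism). There is an absolute constant $C$ such that, on every instance with margin $\varepsilon$, every pessimistic policy $\pi$ satisfies the following.

1. For every initial distribution $\rho$,
$$R_\rho(\pi)\le C\varepsilon^{-6}\,\Phi\,R^*_\rho .$$
2. For every randomized, history-dependent policy $\nu$,
$$R_\infty(\pi)\le C\varepsilon^{-2}(1+\Gamma H)^2R_\infty(\nu).$$

The standard additive bound on transfer loss is $O(\Gamma H^2)$ for rewards in $[0,1]$. It is informative only when $\Gamma=O(1/H)$. In that whole regime, with a constant margin, both factors above are constants. The policy with the best certified value then also has nearly the best worst-case suboptimality.

**Remark 4.4.** The margin cannot be dropped. Take states $\{0,1\}$ with $r(s)=s$, and $\Gamma\le1/4$. Under action $a$, let two sources move to state $1$ with probabilities $\frac12\pm\Gamma$. This pins the target probability to $\frac12$. At state $0$, add an action $b$ for which both sources give probability $\frac12+\Gamma-\eta$. Pessimism chooses $a$. As $\eta\downarrow0$, the regret of $b$ vanishes and that of $a$ does not.

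## 5 Core Based Analysis

### 5.1 Pessimism as Midpoint Planning

A pessimistic policy is computed at an extreme point of $\mathcal P$, whereas small regret calls for a central model. The following notion connects the two.

**Definition 5.1.** A *$\tau$-core* of $\mathcal P$ is a family of nonnegative rows $M_{sa}$, each of mass $1-\tau$, such that $M_{sa}+\tau q\in\mathcal P_{sa}$ for all $q\in\Delta(\mathcal S)$.

We regard $M$ as an MDP that terminates with probability $\tau$ after each step. Sending the missing mass to the worst state, or splitting it evenly between the worst and best states, changes all optimal action values by a common constant. Within a core, pessimistic planning and midpoint planning therefore select the same policy.

**Lemma 5.2.** Every pessimistic policy is optimal, at all states, for some $\tau$-core of $\mathcal P$ with $\tau=\varepsilon^2\Gamma/8$.

### 5.2 Regret of Core-Optimal Policies

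The next result does not require $\mathcal P$ to be built from balls.

**Theorem 5.3.** Let $\mathcal P$ be rectangular, with compact convex factors of total variation diameter at most $D$. Let $\pi$ be deterministic and optimal at all states for a $\tau$-core, and set $\kappa=D/\tau$. For every $\rho$ and every stationary $\nu$,
$$R_\rho(\pi)\le81\,\kappa^2(1+DH)\,R_\rho(\nu),\tag{a}$$
$$R_\rho(\pi)\le\frac{132\,\kappa^2}{\gamma\tau}\,R_\rho(\nu).\tag{b}$$
For every history-dependent $\nu$,
$$R_\infty(\pi)\le9\,\kappa(1+DH)^2R_\infty(\nu).\tag{c}$$

The proofs are in Appendix B. They use the free mass of the core in two ways. One part penalizes the state-action pairs that $\nu$ visits more often than $\pi$. The other part repeatedly restarts the process at a state where the two policies differ. Bound (b) must also handle competitors that deviate very rarely but gain a lot from each deviation. For this we move continuously from the worst target for $\pi$ toward the core, and stop where the rate of restarts balances these gains.

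*Proof of Theorem 4.3.* Apply Theorem 5.3 with $D=2\Gamma$, $\tau=\varepsilon^2\Gamma/8$ and $\kappa=16/\varepsilon^2$. If $\gamma\ge1/2$, part 1 follows from the better of (a) and (b). Otherwise $\Gamma H\le2$, and (a) suffices. Part 2 follows from (c). ∎

## 6 No Efficient Method Improves on Pessimism

The growth of $\Phi$ at intermediate radii might suggest that a better transfer principle exists there. The next theorem rules this out for efficient methods.

**Theorem 6.1** (Optimality of pessimism). There is an absolute constant $c_0>0$ such that, for every $\gamma\in(0,1)$ and $\Gamma\in(0,1]$, the following hold.

1. On some single-source instance, the robust optimal policy has $R_\rho(\pi)>c_0\Phi R^*_\rho$.
2. Let $\gamma$ and $\Gamma$ be rational. Suppose a polynomial-time algorithm returns a stationary $\nu$ with $R_\rho(\nu)\le c_0\Phi R^*_\rho$ on every single-source instance with these parameters. Then P = NP.

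The proof is in Appendix C. The instance has a single decision: whether to pay for a chance of reaching a rewarding state. Paying can be worthwhile only if some plausible target splits into a good and a bad region that are nearly closed. Deciding whether such a target exists encodes set splitting.

Repeating the source extends the theorem to every $K$. Hence, at any constant margin and assuming P ≠ NP, **the best competitive ratio achievable in polynomial time is $\Theta(\Phi)$, and pessimism achieves it.**

## 7 Additional Discussion

**Negative transfer.** Let $\nu$ be the stationary policy returned by any method from any subset of the sources. Theorem 4.3 gives $R_\rho(\pi)\le C\varepsilon^{-6}\Phi R_\rho(\nu)$, with both sides evaluated on the full plausible set. In particular, the failure in Proposition 4.1(2) cannot occur. This is a comparison of worst cases, and it does not assert dominance on each individual target.

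**Finite samples.** Because Definition 4.2 tolerates a relative error, the guarantee survives sampling with no additive term.

**Corollary 7.1.** Estimate each row of each source from $n$ independent samples, and compute the robust optimal policy for the empirical sources with radius $\Gamma$. For an absolute constant $C'$, this policy satisfies both conclusions of Theorem 4.3 with probability at least $1-\zeta$, provided
$$n\ge C'\varepsilon^{-4}\Gamma^{-2}\Big(|\mathcal S|+\log\frac{K|\mathcal S||\mathcal A|}{\zeta}\Big).$$
For $K=1$, it suffices that $n\ge C'\Gamma^{-2}\log\frac{|\mathcal S||\mathcal A|H}{\Gamma\zeta}$.

The proof is in Appendix D.

**Scope.** We do not claim that the powers of $\varepsilon$ are sharp, or that Theorem 4.3(2) is sharp when $\Gamma H\gg1$. For $K\ge2$, the operator $\mathbf T$ uses the sources jointly, and we do not address communication or privacy constraints.

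## 8 Conclusion

We compared pessimistic transfer with the best policy that the source information permits on each instance. Under total variation with a constant margin, its competitive ratio is $\Theta(1+\min\{\Gamma H,1/\Gamma\})$. No efficient method has a ratio of smaller order unless P = NP. In this sense, optimizing the safety certificate gives up only a constant factor in the regret guarantee.

## Appendix A. Proof of Proposition 4.1

Both examples start at a state $o$, which is the only state with a choice of action. We name the deterministic policies by their action at $o$.

**Part 1.** Take two states that are absorbing in the source, with rewards $1$ and $0$. At $o$, action $a$ pays $0$ and leads to the first. Action $b$ pays $\gamma H-\eta$ and leads to the second. DR chooses $a$.

Diverting mass $\Gamma$ of row $(o,a)$ to the second state shows that $R_\rho(a)\ge\gamma\Gamma H-\eta$. On any target where $a$ is optimal, $V_P^*=V_P^a\in[0,H]$, so $Q_P^*(o,a)-Q_P^*(o,b)\le\eta$. Hence $R_\rho(b)\le\eta H$. Let $\eta\downarrow0$.

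**Part 2.** The states are $o,g_1,g_2,z$. The reward is $1$ at $g_1$ and $g_2$, and $0$ elsewhere. In every source, $g_1$, $g_2$ and $z$ lead to $z$. The table gives the masses that the rows of $o$ put on $(g_1,g_2)$, in units of $\Gamma/8$. The remaining mass is on $z$.

| | action $a$ | action $b$ |
|---|---|---|
| Source $1$ | $(20,8)$ | $(15,0)$ |
| Sources $2,\dots,16$ | $(8,20)$ | $(29,0)$ |
| $P^\circ$ | $(14,14)$ | $(22,0)$ |

The last row certifies margin $1/8$. Each value function under consideration satisfies $V(s)=r(s)+\gamma p_sV$ for distributions with $p_s(z)=1-O(\Gamma)$. Thus $V-V(z)=r+O(\Gamma)$, uniformly in $\gamma$. For any such distribution $p$,
$$pV=V(z)+p(\{g_1,g_2\})+O(\Gamma^2).$$
For small $\Gamma$, the actions are therefore ranked by their mass on $\{g_1,g_2\}$.

On every plausible target, this mass is at least $12+12=24$ units for $a$, and at most $23$ units for $b$. With source 1 alone, the worst-case masses are $20$ for $a$ and $7$ for $b$. With all sources, MP compares $20$ with $21$, and AO compares $20$ with $(7+15\cdot21)/16>20$. Both switch to $b$. ∎

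## Appendix B. Proofs for the Core Based Analysis

### B.1 Proof of Lemma 5.2

Let $\tau_0=\varepsilon\Gamma$. Then $M^\circ=(1-\tau_0)P^\circ$ is a $\tau_0$-core. Put $V=\max_aQ(\cdot,a)$, $v=V-\min V$ and $\Lambda=\mathrm{sp}(V)$. Let $s^+$ maximize $V$ and let $s^-$ minimize it. Define
$$w_{sa}=\frac{Q(s,a)-r(s,a)}\gamma-\min V+\frac{\tau_0\Lambda}2 .$$
By Definition 4.2, $w_{sa}-\sigma_{sa}(v)\in[\tau_0\Lambda/4,\,3\tau_0\Lambda/4]$.

Fix $(s,a)$, and let $p$ attain $\sigma_{sa}(v)$. For $\lambda\in[\tau/\tau_0,1]$, set
$$M^\lambda=(1-\lambda)p+\lambda M^\circ_{sa}+(\lambda\tau_0-\tau)\delta_{s^+}.$$
This row has mass $1-\tau$, and $M^\lambda+\tau q\in\mathcal P_{sa}$ for all $q$ by convexity. Moreover,
$$M^\lambda v-\sigma_{sa}(v)=\lambda c+(\lambda\tau_0-\tau)\Lambda,\qquad c=(M^\circ_{sa}+\tau_0\delta_{s^-}-p)v\in[0,2\Gamma\Lambda].$$
This quantity is at most $\tau_0\Lambda/4$ at $\lambda=\tau/\tau_0=\varepsilon/8$. It is at least $3\tau_0\Lambda/4$ at $\lambda=1$. Choose $\lambda$ with $M^\lambda v=w_{sa}$, and call the resulting row $M_{sa}$.

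Then $Q=r+\gamma MV+\text{const}$. All rows of $M$ have the same mass, so $Q$ differs from $Q_M^*$ by a constant. The two tables have the same greedy policies. ∎

### B.2 Occupancy Identities and a Tilting Lemma

A *sub-kernel* $N$ has nonnegative rows of a common mass at most one, and the missing mass terminates the process. Let $x^\nu_{N,\mu}$ be the unnormalized discounted state-action occupancy of $\nu$ started from $\mu$. We regard a function of the state as a function of the pair $(s,a)$.

For every policy and every vector $U$, flow conservation gives
$$x^\nu_{N,\mu}\cdot(U-\gamma NU)=\mu U.\tag{1}$$
In particular, the total occupancy does not depend on $\nu$. With $g_N=V_N^*-Q_N^*\ge0$, identity (1) yields
$$\mu(V_N^*-V_N^\nu)=x^\nu_{N,\mu}\cdot g_N.\tag{2}$$

If $P\ge N$ entrywise, then $x^\nu_{P,\mu}\ge x^\nu_{N,\mu}$, as one sees by comparing the probabilities of each history. For stationary $\nu$, extend $x^\nu_{N,\mu}$ linearly to signed $\mu$. The flow equations then have a unique solution, so for any kernel $P$,
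$$x^\nu_{P,\rho}=x^\nu_{N,m},\qquad m=\rho+\gamma\,x^\nu_{P,\rho}(P-N).\tag{3}$$
We also use $|(x-x')\cdot f|\le\frac12\|x-x'\|_1\,\mathrm{sp}(f)$ when $x$ and $x'$ have equal mass.

Let $M$ be the core in Theorem 5.3. Write $V=V_M^*$, $\Lambda=\mathrm{sp}(V)$ and $g=g_M$. Then $g$ vanishes on the pairs used by $\pi$. Since $|\mathcal S|\ge2$, we have $D\ge\tau$.

For $P\in\mathcal P$, the positive part of $(P-M)_{sa}$ has mass at most $D$. Indeed, if its support omits a state $s'$, compare $P_{sa}$ with $M_{sa}+\tau\delta_{s'}$. Otherwise its mass is $\tau$. The negative part has smaller mass. Consequently,
$$\|(P-M)_{sa}\|_1\le2D,\qquad \mathrm{sp}((P-M)U)\le2D\,\mathrm{sp}(U).\tag{4}$$
These facts hold for every core.

Let $e=\gamma(P-M)V$. Since $r=V-\gamma PV+e-g$, identity (1) gives
$$V+H\min e\le V_P^\pi\le V_P^*\le V+H\max e.$$
Hence
$$\mathrm{sp}(V_P^\pi-V)\le2DH\Lambda,\qquad\mathrm{sp}(V_P^*-V)\le2DH\Lambda.\tag{5}$$

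**Lemma B.1** (Tilting). Let $N\le M$ be a sub-kernel, $\mu$ a distribution, and $\nu$ any policy. Write $x=x^\pi_{N,\mu}$, $x'=x^\nu_{N,\mu}$ and $\omega=\frac12\|x-x'\|_1$. There is $P'\in\mathcal P$, with $P'_{sa}\ge M_{sa}+\frac\tau2\mu$ for all $(s,a)$, such that
$$x'\cdot g_{P'}\ge x'\cdot g+\tfrac14\gamma\tau\Lambda\omega .$$

*Proof.* Let $N$ have row mass $1-d$, so that $d\ge\tau$. Put $\xi=\gamma\tau\Lambda/4$ and $z=\xi\,\mathbf 1\{x>x'\}$. Let $U$ be the optimal value of $N$ with reward $z-g$, and let $u=\max U$. Following $\pi$ shows that $U\ge0$. Also $u\le\xi/(1-\gamma+\gamma d)\le\xi/(\gamma d)$.

The function $f=z-\gamma(M-N)U$ therefore satisfies
$$\mathrm{sp}(f)\le\xi+\gamma(d-\tau)u\le2\xi-\gamma\tau u\le\tfrac{\gamma\tau}2(\Lambda-u)\le\tfrac{\gamma\tau}2\,\mathrm{sp}(V+U).$$
So there are distributions $q_{sa}$ with $\frac{\gamma\tau}2q_{sa}(V+U)=f(s,a)+\text{const}$. Set $P'_{sa}=M_{sa}+\frac\tau2(\mu+q_{sa})$. Then
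$$r+\gamma P'(V+U)=V+z-g+\gamma NU+\text{const}.$$
Maximizing over actions gives $V+U+\text{const}$. Hence $V^*_{P'}$ equals $V+U$ up to a constant, and
$$g_{P'}=g-z+U-\gamma NU.$$
By (1), $(x'-x)\cdot g_{P'}=x'\cdot g+\xi\omega$. Since $x\cdot g_{P'}\ge0$, the lemma follows. ∎

### B.3 Proof of Theorem 5.3(a)

For a distribution $\mu$, set
$$\omega_\mu=\tfrac12\|x^\pi_{M,\mu}-x^\nu_{M,\mu}\|_1,\qquad L_\mu=x^\nu_{M,\mu}\cdot g+\tfrac14\gamma\tau\Lambda\omega_\mu.$$
Take $P'$ from Lemma B.1 with $N=M$. By (3),
$$x^\nu_{P',\rho}\ge x^\nu_{M,\rho}+\tfrac{\gamma\tau H}2\,x^\nu_{M,\mu}.$$
Multiply by $g_{P'}\ge0$ and use (2). The choices $\mu=\rho$ and $\mu=\delta_s$ give
$$L_\rho\le R_\rho(\nu),\qquad L_{\delta_s}\le\frac{2R_\rho(\nu)}{\gamma\tau H}\quad\text{for every }s.\tag{6}$$

Now fix $P\in\mathcal P$. Let $Y=V_P^\pi$ and $A=r+\gamma PY-Y$, and define the linear functional $Z(\mu)=x^\nu_{M,\mu}\cdot A$. The function $A$ vanishes on the pairs used by $\pi$, and
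$$A=(V-Y)-\gamma M(V-Y)-g+\gamma(P-M)Y.$$
By (1),
$$Z(\mu)=-x^\nu_{M,\mu}\cdot g+\gamma\,(x^\nu_{M,\mu}-x^\pi_{M,\mu})\cdot(P-M)Y.$$
By (4) and (5), every distribution $\mu$ satisfies
$$|Z(\mu)|\le x^\nu_{M,\mu}\cdot g+2\gamma D\Lambda(1+2DH)\,\omega_\mu\le8\kappa(1+2DH)L_\mu .$$

By (1) and (3), $\rho(V_P^\nu-Y)=Z(m)$ for a signed measure $m$ with $\|m-\rho\|_1\le2\gamma DH$. Thus (6) gives
$$\rho(V_P^\nu-Y)\le8\kappa(1+2DH)(1+4\kappa)R_\rho(\nu).$$
Add $\rho(V_P^*-V_P^\nu)\le R_\rho(\nu)$ and use $\kappa\ge1$. ∎

### B.4 Proof of Theorem 5.3(b)

Assume $R=R_\rho(\pi)>0$, and let $P$ attain it.

**Step 1: a path of cores.** Let $s^+$ maximize $V$ and let $s^-$ minimize it. Add $\frac\tau4(\delta_{s^+}+\delta_{s^-})$ to every row of $M$. The result $M_1$ is a $(\tau/2)$-core. The policy $\pi$ is optimal for it, with value $V+\text{const}$.

For $t\in[0,1]$, the sub-kernel $M_t=(1-t)P+tM_1$ is a $(t\tau/2)$-core. Define
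$$Y_t=V^\pi_{M_t},\qquad J_t=V^*_{M_t}-Y_t\ge0,\qquad y_t=\mathrm{sp}(Y_t),\qquad n_t=\tfrac12\gamma t\tau H.$$

Any $(t\tau/2)$-core $N$ can be completed to a kernel in $\mathcal P$ by sending its missing mass to one state $s$. By (3), every stationary policy $\nu'$ then has value $(\rho+n_t\delta_s)V_N^{\nu'}$ from $\rho$. Hence
$$(\rho+n_t\delta_s)(V_N^*-V_N^{\nu'})\le R_\rho(\nu')\qquad\text{for all }s.\tag{7}$$
In particular, $n_t\|J_t\|_\infty\le R$.

Let $d^*$ and $d^\pi$ be the occupancies under $P$, from $\rho$, of an optimal policy and of $\pi$. Since $P-M_t=t(P-M_1)$, identity (1) and the Bellman equations for $M_t$ give
$$\rho V_P^*\le\rho(Y_t+J_t)+\gamma t\,d^*\cdot(P-M_1)(Y_t+J_t),$$
$$\rho V_P^\pi=\rho Y_t+\gamma t\,d^\pi\cdot(P-M_1)Y_t .$$
Subtract, and use (4) and $(P-M_1)J_t\le D\|J_t\|_\infty$. Since $\gamma tHD=2\kappa n_t$,
$$R\le\rho J_t+2\kappa n_t\|J_t\|_\infty+4\kappa n_ty_t.\tag{8}$$
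At $t=1$ we have $J_1=0$, so $R\le4\kappa n_1y_1$.

**Step 2: choosing $t$.** Define two $(t\tau/2)$-cores $N_t^+$ and $N_t^-$. Both agree with $M_t$ on the pairs $(s,\pi(s))$. On every other pair, their row is $M_{sa}$ plus mass $\tau-t\tau/2$ on one state. This state maximizes $Y_t$ for $N_t^+$ and minimizes it for $N_t^-$.

The policy $\pi$ has value $Y_t$ in both cores. Put
$$A_t^\pm=r+\gamma N_t^\pm Y_t-Y_t,\qquad\alpha_t=\tfrac14\gamma\tau y_t,\qquad\beta_t=\alpha_t+\max_{s,\;a\ne\pi(s)}A_t^-(s,a).$$
On the pairs not used by $\pi$, we have $A_t^+\ge A_t^-+2\alpha_t$. At $t=1$, we have $A_1^-=-g-\alpha_1$ on these pairs, so $\beta_1\le0$.

The functions $\beta_t$ and $n_ty_t$ are continuous, and $n_ty_t\to0$ as $t\to0$. Let $t>0$ be the largest point of $[0,1]$ at which $\beta_t\ge0$ or $8\kappa n_ty_t\le R$. From now on we drop the subscript, except in $M_t$. We have
$$\beta\le0\quad\text{and}\quad8\kappa ny\ge R,\quad\text{with equality in at least one.}\tag{9}$$
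For $t<1$, this follows by continuity from the right. For $t=1$, it follows from the endpoint bounds above. In particular, $\alpha>0$.

**Step 3: the first deviation of $\nu$.** Let $\theta(s)=\nu(\pi(s)\mid s)$, and let $B$ be the matrix with rows $\gamma\theta(s)(M_t)_{s,\pi(s)}$. Define
$$p=(I-B)^{-1}(1-\theta)\in[0,1]^{\mathcal S}.$$
This is the discounted probability that $\nu$ deviates from $\pi$ before termination.

Since $\beta\le0$, every deviation has advantage at most $-\alpha$ in $N^-$. Thus $V^*_{N^-}=Y$ and $Y-V^\nu_{N^-}\ge\alpha p$. By (7),
$$\alpha\,(\rho+n\delta_s)\,p\le R_\rho(\nu)\qquad\text{for all }s.\tag{10}$$

Next, let $N$ be $M_t$ or $N^+$. Put $J_N=V_N^*-Y$, $F=V_N^*-V_N^\nu$ and $h(s)=\theta(s)g_N(s,\pi(s))$. The Bellman equations and nonnegativity give
$$J_N\le h+BJ_N+\|J_N\|_\infty(1-\theta),\qquad F\ge h+BF.$$
Subtracting and applying $(I-B)^{-1}\ge0$ yields
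$$J_N\le V_N^*-V_N^\nu+\|J_N\|_\infty\,p.\tag{11}$$

**Step 4: the two cases in (9).** Suppose first that $\beta=0$. Then some deviation has advantage at least $\alpha$ in $N^+$, so $\|J_{N^+}\|_\infty\ge\alpha$. Let $s$ maximize $J_{N^+}$. By (7) and (11), $R_\rho(\nu)\ge n\alpha(1-p(s))$. By (10), $R_\rho(\nu)\ge n\alpha p(s)$. Hence
$$R_\rho(\nu)\ge\frac{n\alpha}2\ge\frac{\gamma\tau}{64\kappa}R.$$

Suppose instead that $8\kappa ny=R$. Let $s$ maximize $J=J_{M_t}$, and put $m=\rho+n\delta_s$. By (8), $R\le4\kappa\,mJ$. Also,
$$\|J\|_\infty\le R/n=8\kappa y=\frac{32\kappa}{\gamma\tau}\,\alpha.$$
Combining (11) for $N=M_t$ with (7) and (10) gives
$$mJ\le\Big(1+\frac{32\kappa}{\gamma\tau}\Big)R_\rho(\nu)\le\frac{33\kappa}{\gamma\tau}R_\rho(\nu).$$
Both cases imply (b). ∎

### B.5 Proof of Theorem 5.3(c)

Fix $P\in\mathcal P$, and let $d=\min\{D,1\}$. Each row of the entrywise minimum of $P$ and $M$ has mass at least $1-d$. Scale these rows down to obtain a sub-kernel $N$ of row mass $1-d$.

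Fix a state $s$. Let $x$ and $x'$ be the occupancies of $\pi$ and $\nu$ in $N$ from $s$, and let $\omega=\frac12\|x-x'\|_1$. Both $P$ and the kernel of Lemma B.1 dominate $N$. By (2),
$$x'\cdot g_P\le R_\infty(\nu),\qquad\tfrac14\gamma\tau\Lambda\omega\le R_\infty(\nu).$$

With $U=V_P^*-V$, we have
$$g_P=g-e-\gamma(P-N)U+(U-\gamma NU).$$
By (1), (4) and (5),
$$(x-x')\cdot g_P\le\omega\,\mathrm{sp}\big(e+\gamma(P-N)U\big)\le2\gamma D\Lambda(1+DH)\,\omega .$$
Thus $x^\pi_{N,\delta_s}\cdot g_P\le9\kappa(1+DH)R_\infty(\nu)$ for every $s$.

Finally, apply (3) to the stationary policy $\pi$. The measure $m$ is nonnegative and has mass at most $1+DH$. Together with (2), this proves (c). ∎

## Appendix C. Proof of Theorem 6.1

Take $c_0=10^{-8}$. If $c_0\Phi<1$, any instance with $R^*_\rho>0$ proves both parts. One such instance has two states with rewards $0$ and $1$, uniform source rows, and two actions at the initial state. We may therefore assume
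$$\phi:=\min\{\Gamma H,1/\Gamma\}\ge3\cdot10^7.$$

We use the following consequence of the theorem of Håstad (2001) on E4-Set Splitting. *Given four-element sets $C_1,\dots,C_m$, it is NP-hard to distinguish two cases. In the YES case, some two-coloring of the elements leaves no set monochromatic. In the NO case, every two-coloring leaves at least $m/10$ sets monochromatic.*

### C.1 Construction

The states are $G$, $B$, $o$, one state $v$ per element, and two states $j^+,j^-$ per set. The source kernel is as follows.

- From $G$, move to a uniformly random $j^+$. From $B$, move to a uniformly random $j^-$.
- From $j^\pm$, move to each $v\in C_j$ with probability $\Gamma/3$, and otherwise stay.
- From $v$, move to each of $G$ and $B$ with probability $\Gamma$, and otherwise stay.
- At $o$, action $a$ leads to $B$. Action $b$ leads to $G$ with probability $2\Gamma$, and otherwise to $B$.

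Only $o$ has a choice of action. The rewards are $r(G)=1$ and $r(o,b)=-c$, where $c=3\cdot10^5\,\Gamma$. All other rewards are zero, and $\rho=\delta_B$.

### C.2 Bounds for Every Plausible Target

Fix $P\in\mathcal P$, and let $W=V_P^*$. Playing $a$ shows that $W\ge0$. The maximum of $W$ is attained at $G$, because $W(s)\le\gamma\max W$ at every other state. Let $\Delta=W(G)-W(B)\ge0$.

Every row gives $G$ probability at most $3\Gamma$, so $W(G)\le1+3\Gamma H\le4\Gamma H$. Set $y=W-\min W$. Then, using action $a$ at $o$,
$$y(s)\ge P_sy-4\Gamma\qquad\text{for all }s.\tag{12}$$
The distance constraint also gives
$$P_v(v)\ge1-3\Gamma,\quad P_v(\{G,B\})\ge\Gamma,\quad P_{j^\pm}(j^\pm)\ge1-\tfrac73\Gamma,\quad P_{j^\pm}(C_j)\ge\tfrac13\Gamma.\tag{13}$$
Substituting into (12) yields
$$y(v)\ge\frac{y(B)-4}3,\qquad y(j^\pm)\ge\frac{\min_{v\in C_j}y(v)-12}7\ge\frac{y(B)-40}{21}.$$
Also $y(o)\ge(1-\Gamma)y(B)-4\Gamma$ and $y(G)\ge y(B)$. Since $y$ vanishes somewhere, $y(B)\le40$. Therefore $\mathrm{sp}(W)\le\Delta+40$.

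It follows that $(P_{ob}-P_{oa})W$ is within $2\Gamma(\Delta+40)$ of $2\Gamma\Delta$. Hence
$$-c-80\Gamma\le Q_P^*(o,b)-Q_P^*(o,a)\le-c+\Gamma(4\Delta+80).\tag{14}$$
Every row gives $o$ probability at most $\Gamma$, so the occupancy of $o$ is at most $\Gamma H$. By (2) and (14),
$$R^*_\rho\le R_\rho(b)\le4\cdot10^5\,\Gamma^2H.\tag{15}$$

### C.3 NO Instances

Color $v$ black if $P_v(B)\ge\Gamma/2$, and green otherwise. By (13), a green element has $P_v(G)\ge\Gamma/2$. At least $m/20$ sets are entirely black, or at least $m/20$ are entirely green.

In the first case, let $z=W(G)-W\ge0$. Then $P_Gz\le1$, and $z(s)\ge P_sz$ at element states and set states. By (13), $z(v)\ge\Delta/6$ for black $v$, and $z(j^+)\ge\Delta/42$ for entirely black $C_j$. The row $P_G$ gives these states $j^+$ mass at least $1/20-\Gamma\ge1/40$. Hence $\Delta\le1680$.

In the second case, (12) and (13) give $y(v)\ge(\Delta/2-4)/3$ for green $v$. They then give $y(j^-)\ge(\Delta-80)/42$ for entirely green $C_j$. Applying (12) at $B$ yields
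$$40\ge y(B)\ge\frac{\Delta-80}{1680}-4\Gamma.$$

In both cases $\Delta<7\cdot10^4$. By (14), action $a$ is strictly optimal for every $P\in\mathcal P$, so $R^*_\rho=0$. Some plausible target reaches $o$ from $B$. Hence $a$ is the only stationary policy with zero regret.

### C.4 YES Instances

Fix a green and black coloring with no monochromatic set. Modify the source as follows. Each modified row moves mass exactly $\Gamma$.

- Each $j^+$ keeps its transition to one green element of $C_j$, and each $j^-$ keeps its transition to one black element. The other three transitions become self-loops.
- A green element turns its transition to $B$ into a self-loop.
- A black element redirects its transition to $G$ toward $o$.

Under $a$, the process started at $B$ never reaches $G$, so its value is zero.

From $G$, the process avoids $o$ and returns to $G$ after a time $T$ with $\mathbb ET=1+4/\Gamma\le5/\Gamma$. The value of $G$ is therefore
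$$\frac1{1-\mathbb E\gamma^T}\ge\frac H{\mathbb ET}\ge\frac{\Gamma H}5.$$

Under $b$, an excursion from $B$ ends at $G$ with probability $\Gamma$, and otherwise at $B$. Its length is at most $L=2+L_1+L_2$, where $L_1$ and $L_2$ are the geometric holding times at the set and element states. Their means are $3/\Gamma$ and $1/(2\Gamma)$, and they are independent of the endpoint. Thus
$$\psi:=\mathbb E\gamma^L\ge1-\frac4{\Gamma H}\ge\frac12.$$
Let $f$ be the expected discount factor at the first visit to $G$. Then $f\ge\psi(\Gamma+(1-\Gamma)f)$, and so
$$f\ge\frac{\Gamma/2}{\Gamma+4/(\Gamma H)}\ge\frac{\min\{1,\Gamma^2H\}}{10}=\frac{\Gamma\phi}{10}.$$
The expected discounted cost of playing $b$ is at most $c\Gamma H$. Using (15) and $\Phi\le2\phi$, we obtain
$$R_\rho(a)\ge\Gamma^2H\Big(\frac\phi{50}-3\cdot10^5\Big)\ge\frac{\Gamma^2H\phi}{100}>c_0\Phi R^*_\rho.\tag{16}$$

### C.5 Completing the Proof

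An algorithm with ratio $c_0\Phi$ must return the deterministic policy $a$ on NO instances. By (16), it cannot return this policy on YES instances. The construction takes polynomial time, which proves part 2.

For part 1, take any YES instance. For a single ball centered at $p$, the worst case moves mass $\Gamma$ from the highest-valued states to a lowest-valued state. Hence
$$\sigma(V)=\min V+\int_{\min V}^{\infty}\big(p(V>u)-\Gamma\big)_+\,du.\tag{17}$$
Let $W$ be the robust optimal value. The source rows of $j^+$ and $j^-$ differ only in their self-loops, so (17) gives
$$|W(j^+)-W(j^-)|\le\gamma\,|W(j^+)-W(j^-)|.$$
These two values are therefore equal. Applying (17) at $G$ and $B$ then gives $W(G)-W(B)=1$.

The robust action values equal $Q_P^*$ for a worst-case kernel $P\in\mathcal P$. By (14) with $\Delta=1$, the robust optimal policy is $a$. Now (16) proves part 1. ∎

## Appendix D. Proof of Corollary 7.1

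Let $\hat\sigma$, $\hat Q$ and $\hat V$ refer to the empirical sources. By Definition 4.2, it suffices to show that
$$|\hat\sigma_{sa}(\hat V)-\sigma_{sa}(\hat V)|\le\tfrac14\varepsilon\Gamma\,\mathrm{sp}(\hat V)\qquad\text{for all }(s,a).\tag{18}$$

**General $K$.** Apply Hoeffding's inequality with a union bound over the rows and the subsets of $\mathcal S$. With probability at least $1-\zeta$, every empirical row is within total variation $\varepsilon^2\Gamma/8$ of the true row.

On this event, $P^\circ$ lies in both the true and the empirical plausible set. Mixing a row of either set with $P^\circ_{sa}$, at weight $\varepsilon/8$, gives a row of the other set. This moves the row by at most $2\Gamma\cdot\varepsilon/8$ in total variation, which proves (18).

**One source.** Here we take $\varepsilon=1$ and use the leave-one-out device of Agarwal et al. (2020). Let $\bar r=\max_ar(\cdot,a)$ and $\ell=\mathrm{sp}(\bar r)$. If $\ell=0$, then $\hat V$ is constant and (18) holds. Otherwise, the Bellman equation gives $\mathrm{sp}(\hat V-\bar r)\le\mathrm{sp}(\hat V)$, so $\mathrm{sp}(\hat V)\ge\ell/2$.

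Fix $(s,a)$. Let $V_u$ be the empirical robust value when the entry $Q(s,a)$ is frozen at $u$. This vector is $1$-Lipschitz in $u$, and it is independent of the samples at $(s,a)$. It equals $\hat V$ at
$$u=\max\{\hat Q(s,a),\,H\min\bar r\}\in[H\min\bar r,\,H\max\bar r].$$

Cover this interval by a grid of mesh $\Gamma\ell/100$, which has $O(H/\Gamma)$ points. By (17), the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\zeta$,
$$|\hat\sigma_{sa}(V_u)-\sigma_{sa}(V_u)|\le\tfrac18\Gamma\,\mathrm{sp}(V_u)$$
for all pairs and all grid points. Both $\sigma_{sa}$ and $\hat\sigma_{sa}$ are $1$-Lipschitz. Passing to the nearest grid point bounds the left side of (18) by
$$\frac\Gamma8\Big(\mathrm{sp}(\hat V)+\frac{\Gamma\ell}{50}\Big)+\frac{\Gamma\ell}{50}\le\frac\Gamma4\,\mathrm{sp}(\hat V).\qquad∎$$
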